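\documentclass[12pt,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\mix}{mix}

\title{Deterministic Strategies and Stationary Equilibria of Mean Field Games with Borel State and Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

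\begin{document}
\maketitle

\begin{abstract}
The stationary equilibrium distributions of a mean field game are the fixed points of a best response map. For finitely many states and actions and irreducible generators, Neumann showed that each value of this map is the convex hull of the stationary distributions of the optimal deterministic strategies. We consider discounted games of jump processes on standard Borel state and action spaces, with bounded rates and rewards and a solvable optimality equation. We prove the same representation, with mixtures in place of convex combinations, under a cut condition that excludes almost invariant sets and requires neither irreducibility nor densities. We also determine exactly which uncontrolled jump kernels guarantee the representation in every game containing them: from each state, some iterate must be non-singular with respect to one fixed measure. Any other kernel is contained in a two-action game that has an equilibrium although no deterministic stationary strategy has a stationary distribution. As an application, under the cut condition each equilibrium of a game with $k$ integrable aggregates can be replaced by one with the same aggregates that randomizes in at most $k$ states.
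\end{abstract}

\section{Introduction}

Mean field games, which go back to \citet{LL} and \citet{HMC}, model a continuum of players who react to each other through the distribution of their states. In a stationary equilibrium this distribution $m$ is constant: the players use a strategy that is optimal given $m$, and $m$ is stationary under that strategy. The equilibrium distributions are therefore the fixed points of the map $\phi$ that assigns to $m$ all stationary distributions of all stationary strategies that are optimal given $m$.

Equilibria may require mixed strategies, which makes $\phi$ hard to handle. The main theorem of \citet[Theorem 5.2]{Neu} removes them from the description. If states and actions are finite and every deterministic stationary strategy has an irreducible generator, then
\begin{equation}\label{eq:N}
\phi(m)=\operatorname{conv}\{x^d(m): d\text{ deterministic and optimal given }m\},
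\end{equation}
where $x^d(m)$ is the stationary distribution under $d$. The proof uses Cramer's rule and depends on both finiteness and irreducibility. In economic models, however, the state is often continuous, and the players' choices may split the state space into several closed classes.

In this paper we determine how far \eqref{eq:N} extends. We allow standard Borel state and action spaces, and assume throughout that rates and rewards are bounded and that the optimality equation has a Borel solution with a Borel maximizer. We say that a stationary distribution has a \emph{bottleneck} if the state space can be cut into two nearly equal halves with arbitrarily little probability flow between them. There are three results.

First, if no ergodic stationary distribution of an optimal strategy has a bottleneck, then $\phi(m)$ is the set of mixtures of the ergodic stationary distributions of the optimal deterministic strategies (Theorem \ref{thm:main}). This covers all games with countable state space, all games whose jump measures have a non-zero absolutely continuous part, and also some games with purely singular dynamics.

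Second, the hypotheses are sharp in the following sense. Fix a jump kernel $q_0$ that acts whatever the player does. The representation holds in every game containing $q_0$ \emph{if and only if} there is a probability measure $\lambda$ such that, from each state, some iterate of $q_0$ is not singular with respect to $\lambda$ (Theorem \ref{thm:global}). A second equivalence, for a single ergodic distribution of $q_0$, identifies bottlenecks as the exact obstruction (Theorem \ref{thm:local}). Both statements concern all games containing $q_0$. An individual game, for instance one with a single action, can satisfy the representation despite a bottleneck.

Third, if the players interact through $k$ integrable aggregates, then any equilibrium satisfying the hypothesis of the first result can be replaced by one with the same aggregates that randomizes in at most $k$ states (Theorem \ref{thm:pure}). If the jump measures are non-zero and have densities with respect to an atomless measure, this gives equilibria in deterministic strategies under the usual continuity and compactness assumptions, without any concavity.

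\subsection{Related Literature}

Stationary equilibria in mixed strategies on general state spaces were obtained by \citet{JR}; see \citet{Wie} for a recent version. Our Section \ref{sec:ex} adapts their argument and is not new in substance. \citet{AJW} obtain deterministic equilibria from concavity assumptions, and \citet{Lig} studies existence and computation for games with finitely many aggregates.

Behind \eqref{eq:N} lies the question whether the extreme stationary state-action distributions of a Markov decision process are deterministic. For finite models this is classical even without irreducibility \citep{Der}, and countable models are treated in \citet{Bor}. We do not regard these cases as our contribution. On Borel spaces the closest work we know is \citet{AY}, who obtain deterministic solutions under recurrence hypotheses based on atoms or small sets. Our argument uses no regeneration, applies to chains that are not irreducible with respect to any measure, and comes with a converse. For finite total occupation measures with a given initial state, extreme points are always deterministic \citep{PZ}. Our converse results show that stationary distributions behave differently.

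Purification for atomless discounted and absorbing models is due to \citet{FP}. We approach it through extreme points of a constrained set, as do \citet{Lin} for Lyapunov's theorem and \citet{DP} for absorbing models. The count of one randomization per constraint appears for finite models in \citet{Ros}.

The absence of bottlenecks is the Markov chain version of strong ergodicity \citep{Sch}, and extracting independent almost invariant sets is an idea of \citet{JS}. Lemma \ref{lem:key} uses the observation of \citet{CT} that monotone, integral-preserving maps are non-expansive in $L^1$. The two lemmas proved in the appendix are variants of results of \citet{WW} and \citet{BM}.

\subsection{Organization of the Paper}

Section \ref{sec:model} describes the model and Section \ref{sec:control} the optimal strategies. Section \ref{sec:ex} introduces the best response map and recalls why mixed equilibria exist. Section \ref{sec:fp} contains the three results above. Section \ref{sec:examples} gives two examples with compact state space and continuous data that mark their limits.

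\section{The Model}\label{sec:model}

Let $\cS$ and $\cA$ be non-empty standard Borel spaces of states and actions. We write $\cP(\cS)$ for the probability measures on $\cS$, $\mu(f)$ for $\int f\,d\mu$, and $b_*\mu$ for the image of $\mu$ under a map $b$. Sets and functions are Borel unless stated otherwise, and $\cB_0$ is a countable algebra generating the Borel sets of $\cS$.

A \emph{jump kernel} is a kernel $q(dy|x)$ on $\cS$ with $\sup_x q(\cS|x)<\infty$. Its generator is $Qf(x)=\int(f(y)-f(x))\,q(dy|x)$. A distribution $\mu$ is \emph{stationary} if $\mu(Qf)=0$ for all bounded $f$.

A game consists of a discount rate $\beta>0$ and, for each $m\in\cP(\cS)$, a reward $r(x,a,m)$ and a kernel $q(dy|x,a,m)$, both bounded in $(x,a)$. We put
\[
Q_mf(x,a)=\int(f(y)-f(x))\,q(dy|x,a,m).
\]
A \emph{strategy} is a Markov kernel $\pi_t(da|x)$ from $[0,\infty)\times\cS$ to $\cA$. Given $m$, it induces a jump process $(X_t)$ with rates $\int q(\cdot|x,a,m)\,\pi_t(da|x)$ and the reward
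\[
V_x(\pi,m)=\E_x\int_0^\infty e^{-\beta t}\int r(X_t,a,m)\,\pi_t(da|X_t)\,dt .
\]
It is \emph{optimal given $m$} if it maximizes $V_x(\cdot,m)$ for every $x$. It is \emph{stationary} if it does not depend on $t$, and then $q^\pi_m$ denotes its jump kernel. A \emph{deterministic} stationary strategy is a map $d:\cS\to\cA$.

\begin{definition}
A \emph{stationary mean field equilibrium} is a pair $(m,\pi)$ such that $\pi$ is a stationary strategy that is optimal given $m$, and $m$ is stationary for $q^\pi_m$.
\end{definition}

All games in this paper are assumed to satisfy the following condition.

\begin{assumption}\label{ass:1}
For each $m$ there are a bounded function $V_m$ and a map $d_m:\cS\to\cA$ such that
\[
\Delta_m(x,a):=\beta V_m(x)-r(x,a,m)-Q_mV_m(x,a)
\]
is non-negative and vanishes for $a=d_m(x)$.
\end{assumption}

This is automatic if $\cA$ is finite. Indeed, if $\Lambda>0$ bounds the total jump rate, then $V_m$ is the fixed point of the sup-norm contraction
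\begin{equation}\label{eq:bellman}
V\longmapsto\max_{a}\frac{r(\cdot,a,m)+Q_mV(\cdot,a)+\Lambda V}{\beta+\Lambda}.
\end{equation}

\section{The Individual Control Problem}\label{sec:control}

The usual verification argument describes the optimal stationary strategies.

\begin{lemma}\label{lem:ver}
A stationary strategy $\pi$ is optimal given $m$ if and only if $\int\Delta_m(x,a)\,\pi(da|x)=0$ for every $x$.
\end{lemma}

\begin{proof}
For any strategy, Dynkin's formula applied to $e^{-\beta t}V_m(X_t)$ gives
\[
V_m(x)-V_x(\pi,m)=\E_x\int_0^\infty e^{-\beta t}\int\Delta_m(X_t,a)\,\pi_t(da|X_t)\,dt\ \ge\ 0 .
\]
Equality holds for $d_m$, so $V_m$ is the value function and the condition is sufficient. It is necessary because the process stays in its initial state for a positive time.
\end{proof}

We write $\cD(m)$ for the set of deterministic stationary strategies that are optimal given $m$.

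\section{Existence}\label{sec:ex}

The best response map is
\[
\phi(m)=\{\mu\in\cP(\cS):\mu\text{ is stationary for }q^\pi_m\text{ for some stationary $\pi$ optimal given }m\}.
\]
Thus $m$ is an equilibrium distribution exactly if $m\in\phi(m)$. We study $\phi(m)$ through the convex set
\[
Z(m)=\{z\in\cP(\cS\times\cA): z(\Delta_m)=0,\ z(Q_mf)=0\text{ for all bounded }f\}.
\]
Since $B\mapsto z(Q_m\one_B)$ is a finite signed measure, it suffices to test with $f=\one_B$, $B\in\cB_0$.

Disintegrate $z\in Z(m)$ as $z=\mu\otimes\pi$. After replacing $\pi$ by $d_m$ on a $\mu$-null set, $\pi$ is optimal by Lemma \ref{lem:ver}, and we always use such a version. It follows that $\phi(m)$ is the set of state marginals of $Z(m)$. In particular it is convex.

\begin{assumption}\label{ass:2}
The space $\cS$ is Polish and $\cA$ is compact metric. There is a non-empty, convex, weakly compact set $M\subseteq\cP(\cS)$ such that
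\begin{enumerate}
\item[(a)] $r$ and $(x,a,m)\mapsto\int f(y)\,q(dy|x,a,m)$ are bounded and continuous on $\cS\times\cA\times M$ for each $f\in C_b(\cS)$;
\item[(b)] $\phi(m)\cap M\neq\emptyset$ for each $m\in M$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:ex}
Under Assumption \ref{ass:2} there is a stationary mean field equilibrium $(m,\pi)$ with $m\in M$. If $\cS$ is compact and $M=\cP(\cS)$, then (b) follows from (a).
\end{theorem}

\begin{proof}
The contraction \eqref{eq:bellman} preserves $C_b(\cS\times M)$, so $\Delta_m(x,a)$ is bounded and continuous on $\cS\times\cA\times M$. Let $m_n\to m$ and $\mu_n\to\mu$ in $M$, and let $z_n\in Z(m_n)$ have marginal $\mu_n$. The sequence $(z_n)$ is tight. Any limit point $z$ has marginal $\mu$ and satisfies $z(\Delta_m)=0$ and $z(Q_mf)=0$ for $f\in C_b(\cS)$, so it lies in $Z(m)$. Hence $m\mapsto\phi(m)\cap M$ has a closed graph and non-empty convex values. By the Kakutani--Fan--Glicksberg theorem it has a fixed point.

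For the last claim, let $z_\tau$ be the average over $t\in[0,\tau]$ of the laws of $(X_t,d_m(X_t))$ under $d_m$. Then $z_\tau(\Delta_m)=0$ and $|z_\tau(Q_mf)|\le2\|f\|_\infty/\tau$. Any limit point as $\tau\to\infty$ lies in $Z(m)$.
\end{proof}

\section{The Fixed Point Problem}\label{sec:fp}

\subsection{A Cut Condition}

Let $q$ be a jump kernel with generator $Q$ and stationary distribution $\mu$. The flow out of a set $T\subseteq\cS$ is
\[
F(T)=\int_Tq(\cS\setminus T|x)\,\mu(dx).
\]

\begin{definition}
The pair $(q,\mu)$ is \emph{ergodic} if $F(T)=0$ implies $\mu(T)\in\{0,1\}$. It has a \emph{bottleneck} if there are sets $T_n$ with $\mu(T_n)\to1/2$ and $F(T_n)\to0$. We apply these terms to $\mu\otimes\pi\in Z(m)$ through the pair $(q^\pi_m,\mu)$. The \emph{cut condition} holds at $m$ if no ergodic element of $Z(m)$ has a bottleneck.
\end{definition}

Choose $\Lambda>0$ bounding the total rate, so that $P=I+Q/\Lambda$ is a Markov kernel. Let $X$ have law $\mu$ and draw $Y$ from $P(\cdot|X)$. Then $Y$ also has law $\mu$. This gives the cut criterion $F(T)=F(\cS\setminus T)$ of \citet[Theorem 5.1]{Neu}, and hence
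\begin{equation}\label{eq:flow}
2F(T)=\Lambda\,\E|\one_T(X)-\one_T(Y)| .
\end{equation}

\begin{lemma}\label{lem:inv}
Let $(q,\mu)$ be ergodic.
\begin{enumerate}
\item[(i)] A bounded function $v$ with $\E[v(X)(v(X)-v(Y))]=0$ is $\mu$-a.e.\ constant.
\item[(ii)] If $|v_n|\le1$ and $\E|v_n(X)-v_n(Y)|\to0$, then each weak* limit point of $(v_n)$ in $L^\infty(\mu)$ is constant. In particular, if $(T_n)$ is a bottleneck, then $2\cdot\one_{T_n}-1\to0$ weak*.
\end{enumerate}
\end{lemma}

\begin{proof}
The expectation in (i) equals $\frac12\E(v(X)-v(Y))^2$. If it vanishes, all sets $\{v>t\}$ have zero flow, so $v$ is constant. For a limit point $v$ in (ii), pass to the limit in $\E[v(X)(v_n(X)-v_n(Y))]\to0$ and apply (i). For a bottleneck the constant is zero because $\mu(T_n)\to1/2$.
\end{proof}

The cut condition can often be read off the rates. Let $q^n$ be the $n$-fold composition of $q$, with $q^0(\cdot|x)=\delta_x$. The zero measure counts as singular with respect to every measure.

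\begin{definition}
A jump kernel $q$ is \emph{spread out} if there is $\lambda\in\cP(\cS)$ such that for every $x$ some $q^n(\cdot|x)$, $n\ge0$, is not singular with respect to $\lambda$. A game \emph{contains} a jump kernel $q_0$ if $q(\cdot|x,a,m)\ge q_0(\cdot|x)$ for all $x,a,m$.
\end{definition}

A kernel that is irreducible with respect to some measure is spread out. So is every kernel on a countable space, including the zero kernel.

\begin{lemma}\label{lem:spread}
If $q$ is spread out and $(q,\mu)$ is ergodic, then $(q,\mu)$ has no bottleneck.
\end{lemma}

\begin{proof}
Let $p_n(x,y)$ be a jointly measurable density of the $\lambda$-absolutely continuous part of $P^n(\cdot|x)$. Since $P^n\ge\Lambda^{-n}q^n$, we can fix $n$ such that $\gamma=p_n\cdot(\mu\otimes\lambda)$ is non-zero. We have $\gamma\le\mu(dx)P^n(dy|x)$, so the second marginal of $\gamma$ is at most $\mu$. The $\mu$-singular part of $\lambda$ therefore contributes nothing, and $\gamma\ll\mu\otimes\mu$.

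Suppose that $(T_i)$ is a bottleneck and put $v_i=2\cdot\one_{T_i}-1$. By stationarity and \eqref{eq:flow},
\[
\gamma\{(x,y):v_i(x)\ne v_i(y)\}\le 2nF(T_i)/\Lambda\longrightarrow0 .
\]
Thus $\int v_i(x)v_i(y)\,d\gamma\to\gamma(\cS^2)>0$. But $v_i\to0$ weak* by Lemma \ref{lem:inv}, and product functions span a dense subspace of $L^1(\mu\otimes\mu)$. So the same integral tends to zero, a contradiction.
\end{proof}

\begin{corollary}\label{cor:suff}
The cut condition holds at $m$ in each of the following cases.
\begin{enumerate}
\item[(a)] The game contains a spread out kernel, as it always does if $\cS$ is countable.
\item[(b)] For some $\lambda\in\cP(\cS)$, none of the measures $q(\cdot|x,a,m)$ is singular with respect to $\lambda$.
\item[(c)] $\cA$ is countable and $q^d_m$ is spread out for every $d\in\cD(m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:spread} it suffices to show that $q^\pi_m$ is spread out for each optimal stationary $\pi$. In case (b), no $q^\pi_m(\cdot|x)$ is carried by a $\lambda$-null set. For the other cases, note that if $q'(\cdot|x)\ll q(\cdot|x)$ for all $x$, then the same holds for all iterates by induction. Hence $q$ is spread out whenever $q'$ is. This proves (a). For (c) take $q'=q^d_m$, where $d(x)$ is the first action charged by $\pi(\cdot|x)$. This $d$ is optimal by Lemma \ref{lem:ver}.
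\end{proof}

\begin{remark}
The cut condition also admits singular dynamics. Let $\cS=\{\pm1\}^\N$ with uniform law $\rho$, and let $N$ resample each coordinate independently with probability $1/2$. Take $\cA=\{1,2\}$ and $q(\cdot|x,a,m)=aN(\cdot|x)$. If $\mu$ is stationary for a strategy with mean action $\bar a(x)$, then $\bar a\mu$ is $N$-invariant, so $\bar a\mu=c\rho$ with $1\le c\le2$. Since $N$ has spectral gap $1/2$, we get $F(T)\ge\frac12\rho(T)\rho(T^c)\ge\frac18\mu(T)\mu(T^c)$. Yet every $N^n(\cdot|x)$ is singular with respect to $\mu$, by the law of large numbers.
\end{remark}

\subsection{Deterministic Strategies Generate the Best Response Map}

Put
\[
\cE(m)=\{\mu\in\cP(\cS):\mu\text{ is stationary and ergodic for }q^d_m\text{ for some }d\in\cD(m)\}.
\]
For a set $C$ of probability measures, $\mix C$ denotes the set of all \emph{mixtures} $\int\zeta_\omega\,\theta(d\omega)$, where $\theta$ is a probability measure and $\omega\mapsto\zeta_\omega$ is a Markov kernel with values in $C$. An element of $Z(m)$ is \emph{deterministic} if it has the form $\mu\otimes d$ with $d\in\cD(m)$. Our main theorem is the following.

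\begin{theorem}\label{thm:main}
Let $m\in\cP(\cS)$.
\begin{enumerate}
\item[(i)] Every extreme point of $Z(m)$ is ergodic, and it is deterministic unless it has a bottleneck. Every ergodic deterministic element of $Z(m)$ is extreme.
\item[(ii)] If the cut condition holds at $m$, then
\[
\phi(m)=\mix\cE(m).
\]
In particular, $m$ is then an equilibrium distribution if and only if $m\in\mix\cE(m)$.
\end{enumerate}
\end{theorem}

If $\cS$ and $\cA$ are finite, the cut condition is automatic, and $\cE(m)$ consists of the stationary distributions of the closed communicating classes of the strategies in $\cD(m)$. For irreducible generators we recover \eqref{eq:N}.

The proof needs two lemmas. The first supplies extreme points without compactness and is proved in the appendix.

\begin{lemma}\label{lem:choquet}
Let $f_1,f_2,\dots$ be bounded functions on a standard Borel space $\mathcal Y$. Every element of $C=\{z\in\cP(\mathcal Y):z(f_n)=0\text{ for all }n\}$ is a mixture of extreme points of $C$.
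\end{lemma}

The second lemma turns randomization into a perturbation that preserves stationarity. For $z=\mu\otimes\pi\in Z(m)$, let $(X,A)$ have law $z$ and draw $Y$ from $(I+Q_m/\Lambda)(\cdot|X,A)$. Define
\[
W(z)=\{H\in L^\infty(z):\E[H(X,A)(f(Y)-f(X))]=0\text{ for all bounded }f\}.
\]
This space contains the constants, and
\begin{equation}\label{eq:ext}
z\text{ is extreme in }Z(m)\iff W(z)\text{ consists of constants.}
\end{equation}
Indeed, if $H\in W(z)$ has mean zero, then $(1\pm\varepsilon H)z\in Z(m)$ for small $\varepsilon$. Conversely, if $z$ is the midpoint of $z_1,z_2\in Z(m)$, then $dz_1/dz\in W(z)$.

Call a function $\xi(x,a)$ \emph{centered} if $|\xi|\le1$ and $\E[\xi(X,A)|X]=0$. Suppose that $\mu(B)>0$ and that $\pi(\cdot|x)$ is not a point mass for any $x\in B$. Then
\begin{equation}\label{eq:xi}
\xi(x,a)=\one_B(x)\big(\one_D(a)-\pi(D|x)\big)
\end{equation}
is centered and non-zero in $L^\infty(z)$ for some $D$ in a countable algebra generating the Borel sets of $\cA$.

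Tilting $\pi$ in the direction $\xi$ may move the stationary distribution by an unbounded factor, or even make it singular with respect to $\mu$. We therefore damp the tilt wherever the resulting change $u$ of the density is large. This leads to a nonlinear equation for $u$.

\begin{lemma}\label{lem:key}
Let $z\in Z(m)$ be ergodic without a bottleneck, and let $\xi\ne0$ be centered. Then there are bounded functions $u,h$ on $\cS$ with $u+h\xi\in W(z)$ and $h\xi\neq0$ in $L^\infty(z)$.
\end{lemma}

\begin{proof}
Let $U=\{u\in L^1(\mu):|u|\le1,\ \mu(u)=0\}$. For $u\in U$ put
\[
H_u(x,a)=u(x)+(1-|u(x)|)\,\xi(x,a).
\]
Inside expectations, $H_u$ and $\xi$ are evaluated at $(X,A)$. We have $|H_u|\le1$ and $\E[H_u|X]=u(X)$. For $|s|\le1$ the map $t\mapsto t+(1-|t|)s$ is non-decreasing. Therefore
\[
\E|H_u-H_v|=\E\big[\operatorname{sgn}(u(X)-v(X))\,(H_u-H_v)\big]=\mu(|u-v|).
\]
Fix $\alpha_n\in(0,1)$ with $\alpha_n\to1$. The map $u\mapsto\alpha_n\E[H_u|Y=\cdot\,]$ sends the closed set $U$ into itself and is a strict contraction in $L^1(\mu)$. Let $u_n$ be its fixed point and $h_n=1-|u_n|$. For every bounded $f$,
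\begin{equation}\label{eq:fp}
\E[H_{u_n}f(X)]=\mu(u_nf)=\alpha_n\E[H_{u_n}f(Y)].
\end{equation}
Along a subsequence, $u_n\to u$ and $h_n\to h$ weak* in $L^\infty(\mu)$. Then $H_{u_n}\to u+h\xi$ weak* in $L^\infty(z)$, and \eqref{eq:fp} gives $u+h\xi\in W(z)$.

Suppose that $h\xi=0$. We show that $z$ then has a bottleneck. As $h_n\ge0$,
\[
\E|H_{u_n}-u_n(X)|=\E[h_n(X)|\xi|]\longrightarrow\E[h(X)|\xi|]=0 .
\]
Taking $f=u_n$ in \eqref{eq:fp} now yields $\mu(u_n^2)-\E[u_n(X)u_n(Y)]\to0$, that is,
\begin{equation}\label{eq:ai}
\E(u_n(X)-u_n(Y))^2\longrightarrow0 .
\end{equation}
Hence $\E|h_n(X)-h_n(Y)|\to0$, and $h$ is constant by Lemma \ref{lem:inv}. Since $h\xi=0$ and $\xi\ne0$, the constant is zero, so $\mu(h_n)\to0$.

Let $T_n=\{u_n>0\}$ and $v_n=2\cdot\one_{T_n}-1$. Then $|v_n-u_n|=h_n\to0$ in $L^1(\mu)$. From $\mu(u_n)=0$ we get $\mu(T_n)\to1/2$, and from \eqref{eq:ai} and \eqref{eq:flow} we get $F(T_n)\to0$. This contradicts the hypothesis.
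\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $z=\mu\otimes\pi\in Z(m)$. If $F(T)=0$, then $\one_T(X)=\one_T(Y)$ a.s., so
\[
\E[\one_T(X)(f(Y)-f(X))]=\E[(\one_Tf)(Y)-(\one_Tf)(X)]=0
\]
and $\one_T\in W(z)$. By \eqref{eq:ext}, an extreme $z$ is therefore ergodic.

Let $z$ be extreme, without a bottleneck and not deterministic. Lemma \ref{lem:key}, applied to \eqref{eq:xi}, gives $H\in W(z)$ with $H-\E[H|X]=h\xi\ne0$. This contradicts \eqref{eq:ext}.

If $z$ is deterministic, each $H\in W(z)$ is a.e.\ a function $v$ of the state. If $z$ is also ergodic, testing with $f=v$ and using Lemma \ref{lem:inv}(i) shows that $v$ is constant. So $z$ is extreme.

(ii) Apply Lemma \ref{lem:choquet} to the functions $\Delta_m$ and $Q_m\one_B$, $B\in\cB_0$. Each $z\in Z(m)$ is a mixture of extreme points, and by (i) and the cut condition these are ergodic and deterministic. Taking marginals gives $\phi(m)\subseteq\mix\cE(m)$.

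Conversely, let $\mu=\int\mu_\omega\,\theta(d\omega)$ with $\mu_\omega\in\cE(m)\subseteq\phi(m)$. By the Jankov--von Neumann theorem, a Borel map between standard Borel spaces has a universally measurable right inverse on its range \citep[Section 18.A]{Kec}. Let $s$ be such an inverse for the marginal map on the Borel set $Z(m)$. Then $\int s(\mu_\omega)\,\theta(d\omega)$ lies in $Z(m)$ and has marginal $\mu$.
\end{proof}

\subsection{The Conditions Are Sharp}

We now ask which uncontrolled jumps guarantee the representation, whatever controlled jumps and rewards are added to them.

\begin{theorem}\label{thm:global}
For a jump kernel $q_0$ on $\cS$ the following are equivalent.
\begin{enumerate}
\item[(a)] $q_0$ is spread out.
\item[(b)] In every game containing $q_0$, we have $\phi(m)=\mix\cE(m)$ for all $m$.
\end{enumerate}
If (a) fails, then some two-action game containing $q_0$ has a stationary mean field equilibrium although no deterministic stationary strategy has a stationary distribution.
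\end{theorem}

For $q_0=0$ this says that the representation holds for all games on $\cS$ exactly if $\cS$ is countable. The next theorem concerns a single distribution.

\begin{theorem}\label{thm:local}
Let $\mu$ be an ergodic stationary distribution of a jump kernel $q_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $(q_0,\mu)$ has no bottleneck.
\item[(b)] In every game containing $q_0$ and for every $m$, if $\mu$ is an extreme point of $\phi(m)$, then $\mu\in\cE(m)$.
\end{enumerate}
\end{theorem}

Both proofs use a game in which the state records the correlation between past states and past actions. Let $w_1,w_2,\dots$ list the functions $2\cdot\one_B-1$, $B\in\cB_0$, each infinitely often. Let $G$ be the set of arrays $c=(c_{jl})\in\{\pm1\}^{\N\times\N}$ such that $\frac1n\sum_{l\le n}c_{jl}\to0$ for every row $j$. The law $\rho$ of independent fair signs is carried by $G$. For $s=\pm1$, let $\sigma_j(s,c)\in G$ be obtained from $c\in G$ by shifting row $j$ one place to the right and writing $s$ in its first place.

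Given a map $b=(b_{jl}):\cS\to G$ and a Markov kernel $\kappa$ from $G$ to $\cS$, the \emph{recording game} has $\cA=\{\pm1\}$, zero rewards, and the rates
\[
q(\cdot|x,a,m)=q_0(\cdot|x)+\sum_{j\ge1}2^{-j}\kappa\big(\cdot\,\big|\,\sigma_j(aw_j(x),b(x))\big).
\]
All strategies are optimal, and $Z=Z(m)$ does not depend on $m$. For $z\in\cP(\cS\times\cA)$ with marginal $\mu$, let $\nu_z$ be the law of $\sigma_J(Aw_J(X),b(X))$. Here $(X,A)$ has law $z$, and $J$ is independent of it and equals $j$ with probability $2^{-j}$. Writing $Q_0$ for the generator of $q_0$, we have
\begin{equation}\label{eq:bal}
z\in Z\iff\mu-\mu Q_0=\nu_z\kappa .
\end{equation}
Let $\pi^*$ be the strategy that always tosses a fair coin. Under $\mu\otimes\pi^*$ the sign $Aw_j(X)$ is fair and independent of $X$. Hence
\begin{equation}\label{eq:fair}
b_*\mu=\rho\quad\Longrightarrow\quad\nu_{\mu\otimes\pi^*}=\rho .
\end{equation}

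\begin{lemma}\label{lem:rec}
Let $z\in Z$ have marginal $\mu$. Suppose that $b_*(\nu_z\kappa)=\nu_z$ and that
\[
\varepsilon_j:=2^j\sum_{l\ge1}|\mu(Q_0b_{jl})|\longrightarrow0\qquad(j\to\infty).
\]
Then $z=\mu\otimes\pi^*$.
\end{lemma}

\begin{proof}
Fix $j$, and put $t_0=\E[Aw_j(X)]$ and $t_l=\mu(b_{jl})$ for $l\ge1$. By the first hypothesis,
\[
(\nu_z\kappa)(b_{jl})=2^{-j}t_{l-1}+(1-2^{-j})t_l .
\]
So \eqref{eq:bal} gives $t_l-t_{l-1}=2^j\mu(Q_0b_{jl})$, and $|t_l-t_0|\le\varepsilon_j$ for all $l$. Since $b$ takes values in $G$, dominated convergence gives $\frac1n\sum_{l=1}^nt_l\to0$. Thus $|\E[Aw_j(X)]|\le\varepsilon_j$.

Every function in the list occurs infinitely often, so $\E[Aw_j(X)]=0$ for all $j$. It follows that $\E[A\one_B(X)]=0$ for all $B\in\cB_0$, that is, $\E[A|X]=0$.
\end{proof}

It remains to find room in $\cS$ for a record that $q_0$ does not erase. With $P_0=I+Q_0/\Lambda$, consider the Markov kernel
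\[
R=(I-Q_0)^{-1}=\sum_{n\ge0}\frac{\Lambda^n}{(1+\Lambda)^{n+1}}P_0^n .
\]
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:memory}
If $q_0$ is not spread out, then there are Borel maps $e:G\to\cS$ and $b:\cS\to G$ with $R(\{b=c\}\,|\,e(c))=1$ for every $c\in G$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Corollary \ref{cor:suff} and Theorem \ref{thm:main} show that (a) implies (b).

Suppose that (a) fails. Take $e,b$ from Lemma \ref{lem:memory} and form the recording game with $\kappa(\cdot|c)=\delta_{e(c)}$. As $R(\cdot|x)$ charges $x$, we have $b(e(c))=c$. Therefore
\[
b_*(\nu\kappa)=b_*(\nu\kappa R)=\nu\qquad\text{for every }\nu\in\cP(G).
\]
The distribution $\mu^*=\rho\kappa R$ satisfies $b_*\mu^*=\rho$ and $\mu^*-\mu^*Q_0=\rho\kappa$. By \eqref{eq:bal} and \eqref{eq:fair}, $(\mu^*,\pi^*)$ is an equilibrium.

Now let $z\in Z$ be arbitrary, with marginal $\mu$. By \eqref{eq:bal} we have $\mu=\nu_z\kappa R$, so $b$ has the same law under $\mu$ and under $\nu_z\kappa$. Using \eqref{eq:bal} again,
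\[
\mu(Q_0b_{jl})=\mu(b_{jl})-(\nu_z\kappa)(b_{jl})=0 .
\]
Lemma \ref{lem:rec} gives $z=\mu\otimes\pi^*$. So no deterministic stationary strategy has a stationary distribution, and $\cE(m)=\emptyset\ne\phi(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Assume (a), and let $\mu$ be extreme in $\phi(m)$. The set of $z\in Z(m)$ with marginal $\mu$ is non-empty and defined by countably many bounded constraints. By Lemma \ref{lem:choquet} it has an extreme point $z$. Since $\mu$ is extreme in $\phi(m)$, this $z$ is extreme in $Z(m)$. Its flows dominate those of $(q_0,\mu)$, so it has no bottleneck. Theorem \ref{thm:main}(i) gives $\mu\in\cE(m)$.

Conversely, let $(T_n)$ be a bottleneck of $(q_0,\mu)$, let $(X,Y)$ be the pair associated with $(q_0,\mu)$, and put $v_n=2\cdot\one_{T_n}-1$. By Lemma \ref{lem:inv}, $v_n\to0$ weak*. As $|v_n|=1$, the measure $\mu$ has no atoms. Given a finite partition of $\cS$, we can thus change the sign of $v_n$ on a subset of measure $|\mu(v_n\one_C)|/2$ of each cell $C$, so that it has mean zero on each cell. These measures tend to zero. The modified functions $v_n'$ therefore satisfy
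\[
\mu(|Q_0v_n'|)\le\Lambda\,\E|v_n'(X)-v_n'(Y)|\longrightarrow0 .
\]
Enumerate $\N\times\N$ and apply this at each step to the partition generated by the functions already chosen. We obtain functions $b_{jl}$ that are independent fair signs under $\mu$, with
\[
\mu(|Q_0b_{jl}|)\le4^{-j}2^{-l}.
\]
After a change on a $\mu$-null set, which does not affect these bounds, $b=(b_{jl})$ takes values in $G$.

Let $\kappa$ be the conditional distribution of $\mu$ given $b$. Then $\rho\kappa=\mu$, and $\kappa(\{b=c\}|c)=1$ for $\rho$-a.e.\ $c$. In the resulting recording game, $z=\mu\otimes\pi^*$ lies in $Z$ by \eqref{eq:bal} and \eqref{eq:fair}. It is ergodic because its flows dominate those of $(q_0,\mu)$.

Let $z'\in Z$ have a marginal $\mu'\le2\mu$. Then $z'\le4z$, so $\nu_{z'}\le4\rho$ and $b_*(\nu_{z'}\kappa)=\nu_{z'}$. Lemma \ref{lem:rec} applies with $\varepsilon_j\le2^{1-j}$ and gives $z'=\mu'\otimes\pi^*$. Hence $d\mu'/d\mu\in W(z)$, and this density is constant by Lemma \ref{lem:inv}(i). So $z'=z$. It follows that $\mu$ is extreme in $\phi(m)$ and that $z$ is the only element of $Z$ with marginal $\mu$. In particular $\mu\notin\cE(m)$.
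\end{proof}

\subsection{Equilibria in Deterministic Strategies}

A game has the \emph{aggregates} $g_1,\dots,g_k:\cS\to\mathbb R$ if its rates and rewards agree at any two distributions under which the $g_i$ are integrable with the same integrals. For a stationary strategy $\pi$, let $n_\pi(x)$ be the least size of a finite set carrying $\pi(\cdot|x)$, or $\infty$ if there is none.

\begin{theorem}\label{thm:pure}
Let the game have the aggregates $g_1,\dots,g_k$. Let $(m,\pi)$ be a stationary mean field equilibrium such that the $g_i$ are $m$-integrable and the cut condition holds at $m$. Then there is an equilibrium $(m',\pi')$ with $m'(g_i)=m(g_i)$ for all $i$ and
\[
\sum_{x\in\cS}(n_{\pi'}(x)-1)\le k,
\]
in which $\pi'$ randomizes only at atoms of $m'$. If all measures $q(\cdot|x,a,m)$ are non-zero and atomless, then $\pi'$ is deterministic.
\end{theorem}

\begin{proof}
Let $C$ be the set of $z\in Z(m)$ under which each $g_i$ is integrable with integral $m(g_i)$. It contains $m\otimes\pi$. Put $w=1+\sum_i|g_i|$. The map $z\mapsto wz/z(w)$ is a bijection from $C$ onto the set of probability measures annihilating the bounded functions
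\[
\Delta_m/w,\qquad (Q_m\one_B)/w\quad(B\in\cB_0),\qquad (g_i-m(g_i))/w .
\]
It maps segments onto segments. By Lemma \ref{lem:choquet}, $C$ therefore has an extreme point $z'=m'\otimes\pi'$. The data of the game at $m'$ and at $m$ agree, so $(m',\pi')$ is an equilibrium.

If $H\in W(z')$ satisfies $z'(H)=0$ and $z'(Hg_i)=0$ for all $i$, then $(1\pm\varepsilon H)z'\in C$ for small $\varepsilon$, so $H=0$. Thus $\dim W(z')\le k+1$. As $W(z')$ contains the constants, the space
\[
W_0=\{H-\E[H|X]:H\in W(z')\}
\]
has dimension at most $k$.

The sets with zero flow form an algebra, and their indicators lie in $W(z')$. Up to null sets, this algebra is hence generated by a finite partition $T_1,\dots,T_p$ into sets of positive measure. The conditional distributions $z_i=z'(\cdot\,|\,T_i\times\cA)$ are ergodic elements of $Z(m)$, so they have no bottleneck. A centered $\xi\ne0$ is non-zero under some $z_i$. Applying Lemma \ref{lem:key} to this $z_i$ and extending by zero outside $T_i$, we find a function $h$ on $\cS$ with
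\begin{equation}\label{eq:W0}
0\ne h\xi\in W_0 .
\end{equation}

Let $B$ be the set of states where $\pi'$ is not a point mass. By \eqref{eq:xi} and \eqref{eq:W0}, disjoint subsets of $B$ of positive measure carry linearly independent elements of $W_0$. So, up to a null set, $B$ consists of at most $k$ atoms of $m'$. We replace $\pi'$ by $d_m$ on this null set.

If $x$ is one of these atoms and $\xi$ is centered and vanishes outside $\{x\}\times\cA$, then $h\xi=h(x)\xi$, so $\xi\in W_0$ by \eqref{eq:W0}. Such functions span a space of dimension $n_{\pi'}(x)-1$. Summing over the atoms proves the bound.

Finally, if the jump measures are atomless, then $z'(Q_m\one_{\{x\}})=0$ reads $m'(\{x\})\,q^{\pi'}_m(\cS|x)=0$. If they are also non-zero, $m'$ has no atoms.
\end{proof}

\begin{corollary}\label{cor:pure}
Let Assumption \ref{ass:2} hold, and let the game have finitely many aggregates that are integrable under each $m\in M$. Suppose that all measures $q(\cdot|x,a,m)$ are non-zero and absolutely continuous with respect to one atomless $\lambda\in\cP(\cS)$. Then there is a stationary mean field equilibrium in deterministic strategies.
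\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:ex}, Corollary \ref{cor:suff}(b) and Theorem \ref{thm:pure}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Model with Perfect Recall}

The recording game has merely measurable rates. This example shows that compactness and continuity cannot replace the cut condition either. By \citet{HK}, there are a finite alphabet $\cA$ and a minimal subshift $\Sigma\subseteq\cA^\N$ that carries exactly one shift-invariant probability measure, and this measure has positive entropy.

Let $\cS=\cA^\N$. Under action $a$ the player jumps at rate one from $x$ to $ax=(a,x_1,x_2,\dots)$. Let $\ell(x)\in\{0,1,\dots,\infty\}$ be the length of the longest initial segment that $x$ shares with a point of $\Sigma$, and take the continuous reward $r(x)=-2^{-\ell(x)}$. An equilibrium exists by Theorem \ref{thm:ex}.

The shift maps $\Sigma$ onto itself, so $\ell(ax)\le\ell(x)+1$ with equality for some $a$. Hence $V_m=-2^{-\ell}/(\beta+\frac12)$, and the optimal actions are those giving equality. Let $z\in Z(m)$ have marginal $\mu$. Testing with $f=2^{-\ell}$ gives $\mu(2^{-\ell})=0$, so $\mu(\Sigma)=1$. Both $X$ and $(A,X_1,X_2,\dots)$ have law $\mu$, so $\mu$ is the invariant measure of $\Sigma$. If $z$ were deterministic, the first symbol would be $\mu$-a.s.\ a function of the later ones, and the entropy would vanish. Thus $\cE(m)=\emptyset\neq\phi(m)$.

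\subsection{A Model with Infinitely Many Aggregates}

This example shows that Corollary \ref{cor:pure} needs the number of aggregates to be finite. Let $\cS=[0,1]$ and $\cA=\{\pm1\}$. Let $L_1,L_2,\dots$ be the non-constant Legendre polynomials on $[0,1]$. They are orthogonal, have integral zero and satisfy $|L_n|\le1$. Put
\[
K(x,y)=\sum_{n\ge1}2^{-n}x^{n-1}L_n(y),\qquad K_m(x)=\int K(x,y)\,m(dy),
\]
\[
q(dy|x,a,m)=(1+aK(x,y))\,dy,\qquad r(x,a,m)=\min\{0,-aK_m(x)\}.
\]
Assumption \ref{ass:2} and the cut condition hold. We have $V_m=0$, and $a$ is optimal in $x$ exactly if $aK_m(x)\le0$.

Let $(m,\pi)$ be an equilibrium and put $\psi(y)=\E[AK(X,y)]$. Stationarity gives $m(dy)=(1+\psi(y))\,dy$, so $K_m(x)=\int K(x,y)\psi(y)\,dy$. Optimality then yields
\[
0\ge\E[AK_m(X)]=\int_0^1\psi(y)^2\,dy .
\]
Hence $\psi=0$, so $\E[AX^{n-1}]=0$ for all $n$, and $\E[A|X]=0$. In every equilibrium, $m$ is thus Lebesgue measure and almost every player tosses a fair coin. If the series defining $K$ is cut off after finitely many terms, Corollary \ref{cor:pure} gives a deterministic equilibrium.

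\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:choquet}]
Choose a Borel injection $f_0:\mathcal Y\to[0,1]$. The map $\Psi=(f_0,f_1,\dots)$ injects $\mathcal Y$ into a countable product $\widehat{\mathcal Y}$ of compact intervals. By the Lusin--Souslin theorem it is a Borel isomorphism onto a Borel set \citep[Section 15.A]{Kec}. Let $\widehat C$ be the set of probability measures on $\widehat{\mathcal Y}$ under which the coordinates $1,2,\dots$ have mean zero. It is convex, compact and metrizable, and $\Psi_*$ identifies $C$ affinely with $\{\zeta\in\widehat C:\zeta(\Psi(\mathcal Y))=1\}$.

Let $z\in C$. By Choquet's theorem, $\Psi_*z=\int\zeta\,\theta(d\zeta)$ for a probability measure $\theta$ on the extreme points of $\widehat C$. This identity extends from continuous functions to Borel sets by a monotone class argument. Evaluating it at $\Psi(\mathcal Y)$ shows that $\theta$-a.e.\ $\zeta$ comes from an element of $C$. Such an element is extreme in $C$, because $\zeta$ is extreme in the larger set $\widehat C$.
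\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Write $R_x=R(\cdot|x)$. Call $U\subseteq\cS$ \emph{negligible} if there is $\lambda\in\cP(\cS)$ such that no $R_x$ with $x\in U$ is singular with respect to $\lambda$. Subsets of negligible sets are negligible, and so are countable unions, as one sees by taking $\lambda=\sum_n2^{-n}\lambda_n$. Since $P_0\le I+q_0/\Lambda$, we have $R_x\ll\sum_nq_0^n(\cdot|x)$. As $q_0$ is not spread out, $\cS$ is not negligible.

Give $\cS$ a complete separable metric, with the same Borel sets, for which the countably many functions $x\mapsto R_x(B)$, $B\in\cB_0$, are continuous \citep[Theorem 13.11]{Kec}. By second countability, the union of all negligible open sets is negligible. Its complement $\cS'$ is closed and non-empty, and no non-empty relatively open subset of $\cS'$ is negligible.

We construct functions $v_n:\cS\to\{\pm1\}$ and non-empty relatively open sets $U_s\subseteq\cS'$ for $s\in\{\pm1\}^n$, starting from $U_\emptyset=\cS'$. Writing $s^-$ for $s$ without its last entry, we require for $n\ge1$ that
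\[
\overline{U_s}\subseteq U_{s^-},\qquad\operatorname{diam}U_s\le2^{-n},\qquad R_x(v_n\ne s_n)<2^{-n}\quad\text{for }x\in U_s .
\]
At step $n$, choose points $x_s\in U_{s^-}$ one after another so that each $R_{x_s}$ is singular with respect to the sum of those chosen before it in this step. This is possible because $U_{s^-}$ is not negligible. The measures $R_{x_s}$ are then pairwise singular, so some Borel set has $R_{x_s}$-measure one if $s_n=1$ and zero if $s_n=-1$. Approximate it by a set $B\in\cB_0$ with error less than $2^{-n}$ in the measure $\sum_sR_{x_s}$, and put $v_n=2\cdot\one_B-1$. By continuity, small neighbourhoods $U_s$ of the points $x_s$ meet the requirements.

For $s\in\{\pm1\}^\N$, let $\tilde e(s)$ be the unique point of $\bigcap_nU_{(s_1,\dots,s_n)}$. The map $\tilde e$ is continuous. By the Borel--Cantelli lemma, $R_{\tilde e(s)}$-a.s.\ we have $v_n=s_n$ for all large $n$. Choose a map $\iota:\N\to\N\times\N$ that takes every value infinitely often, and define
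\[
e(c)=\tilde e\big((c_{\iota(n)})_{n\ge1}\big),\qquad b_{jl}(y)=\limsup_{n\to\infty,\ \iota(n)=(j,l)}v_n(y).
\]
Then $R_{e(c)}(b=c)=1$ for every array $c$. Finally, on the Borel set $\{b\notin G\}$ replace $b$ by a fixed element of $G$. This preserves the identity for all $c\in G$.
\end{proof}

\end{document}
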